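# A switching margin makes successive approximation finite for undiscounted ergodic Markov decision processes, without vanishing tolerances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study policy iteration for finite Markov decision processes under the average return criterion. Policies are evaluated by successive approximation, and an action is replaced only if this gains at least a margin $\alpha>0$.

Van der Wal conjectured in 1974 that this algorithm is finite if every policy has a single aperiodic recurrent class and the evaluation tolerances tend to zero. We prove that it is finite for every bounded sequence of positive tolerances. With at most $m$ sweeps per evaluation and tolerances bounded away from zero, it is also finite for aperiodic weakly communicating processes.

With damped sweeps, again at most $m$ per evaluation, we obtain polynomial bounds for all weakly communicating processes. In particular, the current policy is $2\alpha$-optimal after $O((mDR\log(2m)/\alpha)^3)$ sweeps, where $D$ is a diameter and $R\ge\alpha$ bounds the range of the returns. Two examples show what fails without the margin.

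## 1. Introduction and notations

Let $S=\{1,\dots,N\}$ be the state space and let $K_i$ be the finite set of actions of state $i$. A policy $u\in K_1\times\dots\times K_N$ has a return vector $q(u)$, a transition matrix $P(u)$ and a gain vector $g(u)$. We write $e=(1,\dots,1)^T$ and
$$L(u)v=q(u)+P(u)v,\qquad Uv=\max_u L(u)v .$$
For a vector $x$ the symbols $[x]_i$, $\overline x$ and $\underline x$ denote its $i$-th, largest and smallest component, and $\Delta x=\overline x-\underline x$.

The process is called

- *unichain* if every $P(u)$ has exactly one recurrent class;
- *aperiodic* if every recurrent class of every $P(u)$ is aperiodic;
- *ergodic* if it is both, and *completely ergodic* if moreover no policy has transient states;
- *weakly communicating* if there is a nonempty set $S_0$ which no action leaves, whose states can each be reached from all of $S$ under a suitable policy, and outside which all states are transient under all policies.

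Unichain processes are weakly communicating. In a unichain process $v(u)$ denotes a vector of relative values, so that $L(u)v(u)=v(u)+g(u)$.

A weakly communicating process has an integer $D\ge1$, called a diameter, with two properties:

- for each $j\in S_0$ some policy reaches $j$ from every state in expected time at most $D$;
- whatever actions are chosen, $S_0$ is entered in expected time at most $D$.

A small diameter does not require any policy to mix quickly. The maximal gain of such a process is a constant $g^*$, and there are a vector $v^*$ and a policy $u^*$ with
$$g^*e+v^*=Uv^*=L(u^*)v^* \tag{1}$$
(see M.L. PUTERMAN [10], chapters 8 and 9).

Adding a constant to all returns changes none of the decisions below. We therefore assume that the returns lie in $[0,R]$, and we take $R\ge\alpha$.

Section 2 describes the algorithm and the earlier results. Section 3 proves finiteness, in the ergodic case for any bounded positive tolerances. Section 4 bounds the work in the weakly communicating case, when the sweeps are damped and limited in number per evaluation. Section 5 shows that the margin is needed in both places.

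## 2. The algorithm

J. VAN DER WAL [12] replaced the value determination in the method of R.A. HOWARD [6] by successive approximation, continued until the residual has span at most $\varepsilon_k$. His main theorem states that the resulting algorithm is finite if the process is completely ergodic and $\varepsilon_k\downarrow0$. He conjectured the same for ergodic processes and suggested that a switching margin might be needed. With the margin, he proved it when all policies have the same recurrent class of $N-1$ states. Both proofs need $\varepsilon_k$ to fall below $\alpha$ times the smallest positive stationary probability.

Later he proved convergence for a fixed number of sweeps per evaluation, without a margin and under weaker chain conditions [13]. That result requires all diagonal elements of all transition matrices to be positive.

The closest quantitative results for policy iteration need recurrence under every policy. Y. MURTHY, M. MOHARRAMI and R. SRIKANT [8] assume that all policies are irreducible. For approximate policy iteration they obtain the rate $(1-\gamma)^k$, with evaluation errors amplified by order $1/\gamma$, where $\gamma$ is the smallest stationary probability. M. AKIAN and S. GAUBERT [1] treat exact policy iteration when one state has a bounded mean return time under all policies.

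We consider the following algorithm.

**STEP 0** Choose a policy $u$, a margin $\alpha>0$, positive tolerances $\varepsilon_0,\varepsilon_1,\dots$, a limit $m\in\{1,2,\dots,\infty\}$ and $\omega\in\{1,\frac12\}$. Put $v:=0$ and $k:=0$.

**STEP 1** While $\Delta(L(u)v-v)>\varepsilon_k$, but at most $m$ times, perform the *sweep*
$$v:=v+\omega\,(L(u)v-v).$$

**STEP 2** Put $a:=Uv-L(u)v$. If $\Delta(L(u)v-v)\le\varepsilon_k$ and $\overline a<\alpha$, go to STOP. Otherwise, in exactly those states $i$ with $[a]_i\ge\alpha$, switch to an action attaining $[Uv]_i$. Put $k:=k+1$ and go to STEP 1.

**STOP** Deliver $u$ and $\lambda:=\underline{L(u)v-v}$.

**Remark 1.** For $\omega=1$ and $m=\infty$ this is the modified algorithm of [12, section 3], apart from two details. There $v$ is normalized by subtracting multiples of $e$, which affects no test. Also, the first two improvements skip some states. This only changes the initial $u$ and $v$, and our proof for $m=\infty$ is valid for any initial $u$ and $v$. The choice $\omega=\frac12$ is the damping of P.J. SCHWEITZER [11].

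The final estimates are of the type given by A.R. ODONI [9].

**Lemma 1.** At STOP we have $\lambda e\le g(u)\le(\lambda+\varepsilon_k)e$, and $\overline{g(u')}<\lambda+\varepsilon_k+\alpha$ for every policy $u'$.

**Proof.** If $P^\infty(u')$ is the Cesàro limit of the powers of $P(u')$, then $g(u')=P^\infty(u')(L(u')v-v)$. Apply this to $u$ and to $u'$, and use the tests of STEP 2. ∎

One execution of STEPS 1 and 2 is called a *pass*. If a pass other than the first has no sweep, then $v$ has not changed since the preceding STEP 2, and the algorithm stops. So STEP 2 is executed at most once between consecutive sweeps.

Number the sweeps $t=0,1,\dots$. Statements about time $t$ are made only if sweep $t$ is actually performed. Let $u_t$ be the policy used in sweep $t$ and $v_t$ the vector to which it is applied. Define
$$r_t=L(u_t)v_t-v_t,\qquad \lambda_t=\underline{r_t},\qquad Q(u)=(1-\omega)I+\omega P(u).$$
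For $t\ge1$ let $S_t$ be the set of states in which $u_t$ and $u_{t-1}$ differ, and let $d_t=L(u_t)v_t-L(u_{t-1})v_t$. Then
$$v_{t+1}=v_t+\omega r_t,\qquad r_{t+1}=Q(u_t)r_t+d_{t+1}, \tag{2}$$
$$[d_t]_i\ge\alpha\ \text{ for } i\in S_t,\qquad [d_t]_i=0\ \text{ for } i\notin S_t. \tag{3}$$
Hence $0\le\lambda_0\le\lambda_1\le\cdots$, and $\lambda_te\le g(u_t)\le Re$.

Call $t\ge1$ a *test time* if STEP 2 is executed between sweeps $t-1$ and $t$. Put $\eta=\alpha$ if $m=\infty$, and $\eta=\min(\alpha,\inf_k\varepsilon_k)$ if $m<\infty$. At a test time
$$L(u_t)v_t\ge Uv_t-\alpha e,\qquad \overline{r_t}\ge\lambda_{t-1}+\eta . \tag{4}$$
The second inequality holds because the algorithm has not stopped. Either a switch was made, or $m<\infty$ and the span of the residual exceeded the tolerance.

We next bound $\Delta v_t$.

**Lemma 2.** If the process is unichain, $m=\infty$ and the $\varepsilon_k$ are bounded, then $\Delta v_t$ is bounded.

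**Proof.** If $x-P(u)x$ is a multiple of $e$, then it is zero and $x$ is a multiple of $e$. Since there are finitely many policies, there is a $c$ with $\Delta x\le c\,\Delta(x-P(u)x)$ for all $x$ and $u$. Thus $\Delta(v-v(u))\le c\varepsilon_k$ at the end of STEP 1. A sweep with a policy $u'$ does not increase $\Delta(v-v(u'))$, so the span is also bounded within the passes. ∎

Now let the process be weakly communicating and $m<\infty$. Fix $s\ge1$ and $0\le\lambda\le\lambda_s$, and put $w_t=v_t-\omega t\lambda e$. By (2), $w_t$ is nondecreasing for $t\ge s$. Each interval $[t,t+m)$ with $t\ge s$ contains a test time. Applying (4) at that time and using monotonicity gives, for every policy $u$,
$$w_{t+m}\ge w_t,\qquad w_{t+m}\ge Q(u)w_t+\omega\big(q(u)-(\lambda+\alpha)e\big). \tag{5}$$
Let $b=4+\lceil\log_2m\rceil$.

**Lemma 3.** If the process is weakly communicating and $m<\infty$, then $\Delta v_t\le14mDR$ for all $t$, and
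$$\underline{w_{s+4bDm}}\ \ge\ \overline{w_s}-4DR. \tag{6}$$

**Proof.** Let $\psi$ be the vector of maximal expected entrance times into $S_0$. It vanishes on $S_0$, and outside $S_0$ it satisfies $\psi\ge e+P(u)\psi$ for all $u$. The numbers $M_t=\max_{i\in S_0}[v_t]_i$ are nondecreasing. Starting from $v_0=0$, induction therefore gives $v_t\le M_te+R\psi$. So some $j\in S_0$ has $[w_s]_j\ge\overline{w_s}-DR$.

Let $u$ reach $j$ in expected time at most $D$. Let $(X_n)$ be the chain with matrix $Q(u)$ and $\sigma$ its entrance time into $j$. Then $E\sigma\le D/\omega\le2D$ from every initial state. Markov's inequality, applied $h$ times, gives $\Pr(\sigma>4hD)\le2^{-h}$.

Use the first inequality of (5) in $j$ and the second elsewhere. Since $\lambda+\alpha\le2R$, induction on $n$ yields
$$[w_{s+nm}]_i\ge E_i[w_s]_{X_{\min(\sigma,n)}}-2\omega R\,E_i\min(\sigma,n).$$
With $n=4hD$ we obtain
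$$\underline{w_{s+4hDm}}\ge\overline{w_s}-3DR-2^{-h}\Delta v_s. \tag{7}$$

A sweep raises $\overline v$ by at most $R$. So $\Delta v_t\le4mDR$ for $t\le4Dm$, and (7) with $\lambda=0$, $h=1$ gives
$$\Delta v_{s+4Dm}\le\tfrac12\Delta v_s+7mDR.$$
This proves the bound on $\Delta v_t$. Now (7) with $h=b$ gives (6). ∎

## 3. The aperiodic case

In this section we assume that the process is aperiodic or that $\omega=\frac12$. Then all recurrent classes of all $Q(u)$ are aperiodic, and $Q(u)^n$ converges geometrically to $P^\infty(u)$.

Suppose that a run has infinitely many passes and that $\Delta v_t$ is bounded. Then $r_t$ is bounded as well. Put $\lambda_\infty=\lim\lambda_t$. Since the tolerances are not assumed small, a switch need not be a true improvement. We will nevertheless show that the run eventually keeps a recurrent class with gain $\lambda_\infty$.

A *limit run* is a sequence $(u'_t,r'_t)_{t\ge0}$ which is the termwise limit of $(u_{s+t},r_{s+t})_{t\ge0}$ as $s\to\infty$ along a subsequence. By the diagonal argument, limit runs exist, and a termwise limit of shifts of a limit run is again a limit run. Each limit run satisfies the recursion for $r$ in (2), and (3), with its own $d'_t$ and $S'_t$. Moreover $\underline{r'_t}=\lambda_\infty$ for all $t$.

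Write $Q_t=Q(u'_t)$. A *flow* of the limit run is a bounded sequence of real row vectors with
$$\mu_t=\mu_{t+1}Q_t\qquad(t\ge0).$$
Flows of probability vectors are Kolmogorov's absolute probability sequences (see D. BLACKWELL [3]).

The norm $\|\mu_t\|_1$ of a flow is nondecreasing in $t$. The flows form a linear space of dimension at most $N$. Indeed, finitely many independent flows are already independent on some segment $0\le t\le T$, and on this segment a flow is determined linearly by $\mu_T$.

**Lemma 4.** There is a limit run in which, for every flow $\mu$, the vector $\mu_s$ vanishes on $S'_t$ whenever $t\ge\max(s,1)$.

**Proof.** Choose a limit run whose space of flows has the largest possible dimension. Each of its flows satisfies $|\mu_t|\le|\mu_T|Q_{T-1}\cdots Q_t$ for $t\le T$, with absolute values taken componentwise. By (2) and (3),
$$\alpha\sum_{t=1}^T\sum_{i\in S'_t}|[\mu_t]_i|\ \le\ |\mu_T|\sum_{t=1}^TQ_{T-1}\cdots Q_t\,d'_t\ =\ |\mu_T|\,(r'_T-Q_{T-1}\cdots Q_0r'_0).$$
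The right side is bounded in $T$. Hence
$$\sum_{i\in S'_t}|[\mu_t]_i|\to0\qquad(t\to\infty). \tag{8}$$

Take a sequence of shifts, tending to infinity, along which this limit run and a basis of its flows converge termwise. We obtain a second limit run, and a linear map from the flows of the first to the flows of the second. The terms of the image of $\mu$ have norm $\sup_t\|\mu_t\|_1$, so the map is injective. By maximality of the dimension it is also surjective.

From now on the notation refers to the second limit run. By (8), **every** flow of this run has $\mu_t=0$ on $S'_t$ for all $t\ge1$.

The matrices $Q_{t-1}$ and $Q_t$ differ only in the rows belonging to $S'_t$. Every flow therefore satisfies
$$\mu_{t-1}=\mu_tQ_{t-1}=\mu_tQ_t\qquad(t\ge1).$$
This says that the delayed sequence $(\mu_0Q_0,\mu_0,\mu_1,\dots)$ is again a flow. After $t-s$ such delays $\mu_s$ stands in position $t$, so it vanishes on $S'_t$. ∎

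**Lemma 5.** There is a set $C$ on which the actions of $u_t$ are eventually constant, and which under these actions is a recurrent class with gain $\lambda_\infty$.

**Proof.** Consider the limit run of Lemma 4. For a given $T$, let $\mu_T$ be the unit mass at a state where $r'_T$ equals $\lambda_\infty$, and put $\mu_t=\mu_{t+1}Q_t$ for $t<T$. By (2), $\mu_tr'_t\le\mu_Tr'_T=\lambda_\infty$. Letting $T\to\infty$ along a subsequence gives a flow of probability vectors with $\mu_tr'_t\le\lambda_\infty$ for all $t$. Consequently
$$[\mu_t]_i>0\quad\text{implies}\quad[r'_t]_i=\lambda_\infty. \tag{9}$$

Let $E$ be the nonempty set of states $i$ with $[\mu_t]_i>0$ for infinitely many $t$. By Lemma 4 the actions of $u'_t$ on $E$ are eventually constant. Since $[\mu_t]_j\ge[\mu_{t+1}]_i[Q_t]_{ij}$, the set $E$ is closed under these actions. It therefore contains a recurrent class $C$. Let $f$ denote the actions on $C$, let $\pi$ be their stationary distribution, and let $g_C$ be their gain.

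In the actual run, $u_t$ agrees with $f$ on $C$ for infinitely many $t$, and at those times $\pi r_t=g_C$. Hence also $\pi r'_t=g_C$ for large $t$. On $C$ we eventually have $r'_{t+1}=Q_tr'_t$, so aperiodicity gives $[r'_t]_i\to g_C$ for $i\in C$. By (9), $g_C=\lambda_\infty$.

Finally suppose that $u_t$ agrees with $f$ on $C$ but $u_{t-1}$ does not. Then (2) and (3) give, as in the argument of [12],
$$\lambda_\infty=\pi r_t\ge\lambda_{t-1}+\alpha\min_{i\in C}[\pi]_i .$$
This is impossible for large $t$. So the actions $f$ are in force infinitely often but are newly installed only finitely often. They are therefore in force from some time on. ∎

**Lemma 6.** If $\eta>0$, then a run with bounded $\Delta v_t$ has only finitely many passes.

**Proof.** Suppose not, and put $x_t=v_t-\omega t\lambda_\infty e$. On the set $C$ of Lemma 5, $r_t$ converges geometrically to $\lambda_\infty$, so $x_t$ converges there. As $\Delta x_t$ is bounded, $x_t$ is bounded.

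A policy $u$ that is used infinitely often satisfies $g(u)\ge\lambda_\infty e$. Consider a late pass, with such a policy $u$ and first sweep $t$. Within the pass $r_{t+n}=Q(u)^nr_t$, and $Q(u)^nr_t$ tends geometrically to $g(u)$. So there are constants $c$ and $\rho<1$, independent of the pass, such that within the pass
$$r_{t+n}-\lambda_\infty e\ \ge\ -\min(\lambda_\infty-\lambda_t,\ c\rho^n)\,e .$$
The sum of these minima over all $n\ge0$ tends to zero as $t\to\infty$.

By (4), some component of $r_t-\lambda_\infty e$ is at least $\eta-(\lambda_\infty-\lambda_{t-1})$. Thus every sufficiently late pass raises the sum of the components of $x$ by at least $\omega\eta/2$. This contradicts boundedness. ∎

**Theorem 1.** Let the process be aperiodic, or let $\omega=\frac12$. The algorithm is finite in each of the following cases:

(a) the process is unichain, $m=\infty$, and $(\varepsilon_k)$ is any bounded sequence of positive numbers;

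(b) the process is weakly communicating, $m<\infty$, and $\inf_k\varepsilon_k>0$.

The final policy $u$ and the final tolerance $\varepsilon_k$ satisfy
$$\lambda e\le g(u)\le(\lambda+\varepsilon_k)e,\qquad \lambda\le g^*<\lambda+\varepsilon_k+\alpha .$$

**Proof.** Each STEP 1 is finite, in case (a) because $Q(u)^n$ tends to a matrix with equal rows. Lemmas 2 and 3 bound $\Delta v_t$, and $\eta>0$ in both cases. So Lemma 6 applies. The estimates are those of Lemma 1. ∎

**Remark 2.** Case (a) with $\omega=1$ proves the conjecture of [12] and removes its condition $\varepsilon_k\to0$. Case (b) with $\omega=1$ shows that, with the margin, ordinary aperiodicity can replace the positive diagonals of [13].

**Remark 3.** For $\omega=1$ aperiodicity cannot be omitted, since a single periodic chain can keep the span of the residual at a positive constant.

Nor can weak communication be replaced by a weaker condition on the transitions. If it fails, take a minimal nonempty set that no action leaves. Some policy has a recurrent class outside this set. With return $0$ inside the set and $1$ outside, the maximal gain takes both values $0$ and $1$. By Lemma 1, STOP is then impossible as long as $\alpha+\varepsilon_k\le1$.

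## 4. The damped case

The proof of Theorem 1 gives no bound on the work. We now obtain one for weakly communicating processes with $\omega=\frac12$ and $m<\infty$.

Fix a time $s_0\ge1$, and put $\lambda=\lambda_{s_0}$ and $w_t=v_t-\frac12t\lambda e$. Call a positive integer $W$ a *growth time* for $s_0$ if
$$w_{s+W}\ge w_s+\alpha e\qquad\text{for all }s\ge s_0, \tag{10}$$
as far as the run extends. We first show that a growth time forces an increase of $\lambda_t$.

The proof uses a random walk on pairs of iterates. This idea comes from the analysis of averaged nonexpansive iterations by J.B. BAILLON and R.E. BRUCK [2] and by R. COMINETTI, J.A. SOTO and J. VAISMAN [4]. Our operator changes during the run, so nonexpansiveness is not available. The margin supplies inequality (11) in its place.

**Lemma 7.** If $W$ is a growth time for $s_0$ and $T=s_0+2W(W+2)$, then
$$\lambda_T\ge\lambda_{s_0}+\frac{\alpha}{W+2}.$$

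**Proof.** For $t\ge s_0$ put $y_t=L(u_t)w_t-\lambda e$. Then $y_t\ge w_t$ and
$$w_{t+1}=\tfrac12(w_t+y_t),\qquad y_{t+1}-y_t=P(u_t)(w_{t+1}-w_t)+d_{t+1}\ge d_{t+1}.$$
For $s_0\le s\le t\le T$ define
$$A(s,t)=\min\big(\alpha,\ \underline{w_t-w_s}\big),\qquad B(s,t)=\min\big(\alpha,\ \underline{y_t-w_s}\big).$$
We have $B(s,t)\ge A(s,t)\ge0$, and by (10) both equal $\alpha$ if $t-s\ge W$.

If state $i$ switches at some time in $(s,t]$, then $[y_t-y_s]_i\ge\alpha$. If it does not, then $[y_t-y_s]_i=[P(u_s)(w_t-w_s)]_i$. Hence
$$y_t-y_s\ge A(s,t)\,e. \tag{11}$$

Substitute $w_t=\frac12(w_{t-1}+y_{t-1})$ in $A(s,t)$ and $w_s=\frac12(w_{s-1}+y_{s-1})$ in $B(s,t)$. Concavity of $x\mapsto\min(\alpha,\underline x)$ and (11) give
$$A(s,t)\ge\tfrac12A(s,t-1)+\tfrac12B(s,t-1)\qquad(t>s),$$
$$B(s,t)\ge\tfrac12B(s-1,t)+\tfrac12A(s-1,t)\qquad(s>s_0).$$

Give the symbol $A(s,t)$ the position $t-s$, and $B(s,t)$ the position $t-s+2$. In each inequality the two symbols on the right lie one position above and one position below the symbol on the left. Repeated substitution, starting from $B(T,T)$, therefore follows a simple symmetric random walk started at $2$.

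Stop the walk at position $0$, at position $W+2$, or after $n=2W(W+2)$ steps. Each step lowers $s$ by at most one, so all these substitutions are permitted. At position $W+2$ the value is $\alpha$, and all other values are nonnegative.

Without the time limit, the walk reaches $W+2$ before $0$ with probability $2/(W+2)$, and its expected duration is $2W$. By Markov's inequality,
$$\lambda_T-\lambda\ \ge\ B(T,T)\ \ge\ \alpha\Big(\frac2{W+2}-\frac{2W}n\Big)=\frac\alpha{W+2}.\qquad∎$$

It remains to find growth times. We first note that
$$\Delta v^*\le2DR. \tag{12}$$
Indeed, (1) applied along a policy that steers to $j\in S_0$ gives $[v^*]_i\ge[v^*]_j-DR$ for every $i$. Applied along $u^*$ until $S_0$ is entered, it gives $[v^*]_i\le\max_{j\in S_0}[v^*]_j+DR$.

**Lemma 8.** Let $\Gamma=g^*-\lambda_{s_0}$.

(i) If $\Gamma\ge2\alpha$, there is a growth time with $W+2\le\frac{47}4\,bmDR/\Gamma$.

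(ii) If $\eta>0$, there is a growth time, the same for all $s_0$, with $W+2\le14\,bmNDR/\eta$.

**Proof.** Let $s\ge s_0$ and $s'=s+4bDm$. By (6), all components of $w_{s'}$ are at least $\overline{w_s}-4DR$.

(i) By (1) and (5) with $u=u^*$, every $m$ sweeps raise $\underline{w-v^*}$ by at least $(\Gamma-\alpha)/2\ge\Gamma/4$. Take $n=\lceil28DR/\Gamma\rceil$. Using (12) we find
$$\underline{w_{s'+nm}}\ge\overline{w_s}-6DR+n\Gamma/4\ge\overline{w_s}+\alpha .$$
So $W=m(4bD+n)$ is a growth time. Since $\Gamma\le R$, we have $W+2\le(4b+31)mDR/\Gamma$. The claim follows from $b\ge4$.

(ii) By the second inequality of (4), every $m$ sweeps from $s'$ on raise the sum of the components of $w$ by at least $\eta/2$. Take $n=\lceil18NDR/\eta\rceil$. Then $\overline{w_{s'+nm}}\ge\overline{w_s}+5DR$.

By (6), another $4bDm$ sweeps bring all components to at least $\overline{w_s}+DR$. So $W=m(8bD+n)$ is a growth time, and $W+2\le(8b+21)mNDR/\eta$. Again use $b\ge4$. ∎

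**Theorem 2.** Let the process be weakly communicating with diameter $D$, and let its returns lie in an interval of length $R\ge\alpha$. Let $\omega=\frac12$, $m<\infty$ and $b=4+\lceil\log_2m\rceil$.

(i) For arbitrary positive tolerances, every sweep
$$t\ge\Big(\frac{12\,bmDR}{\alpha}\Big)^3$$
that is performed uses a policy with $\underline{g(u_t)}\ge\lambda_t>g^*-2\alpha$.

(ii) If $\eta=\min(\alpha,\inf_k\varepsilon_k)>0$, the algorithm stops, with the estimates of Theorem 1, after at most
$$\Big(\frac{24\,bmNDR}{\eta}\Big)^3$$
sweeps.

**Proof.** (i) Starting at time $1$, apply Lemmas 7 and 8(i) repeatedly, as long as the current gap $\Gamma$ is at least $2\alpha$. Put $c=\frac{47}4bmDR$. One application lowers the gap by at least $\delta=\alpha/(W+2)$, and the number of sweeps it uses is at most
$$2(W+2)^2=\frac{2\delta}\alpha(W+2)^3\le\frac2\alpha\int_{\Gamma-\delta}^{\Gamma}\Big(\frac cx\Big)^3dx .$$
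The intervals of integration do not overlap and lie in $[\alpha,\infty)$. So the gap is below $2\alpha$ by time $1+(c/\alpha)^3\le(12bmDR/\alpha)^3$, and it never increases.

(ii) From that time on, use the $W$ of Lemma 8(ii). Since $\lambda_t\le g^*$, Lemma 7 can be applied fewer than $2(W+2)$ times in succession. So the run ends within $4(W+2)^3$ further sweeps. Finally $12^3+4\cdot14^3+1<24^3$. ∎

**Remark 4.** Neither bound involves stationary probabilities, mixing times or the number of actions, and (i) involves $N$ only through $D$. We know of no earlier bound of this kind for value-oriented methods with $m>1$.

We do not claim that the exponent $3$ is best possible. Better worst-case rates are known for variants of value iteration, which maximize over all actions in every sweep (J. LEE and E.K. RYU [7], M. ZUREK and Y. CHEN [14]). Those results do not cover repeated sweeps with a fixed policy.

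## 5. The case without a margin

In this section every examined state switches to a maximizing action, however small the improvement. In both examples the maximizers are unique, so no rule for breaking ties would help.

**Example 1.** *The unmodified algorithm of [12, section 2] can run forever on an ergodic process, although $\varepsilon_k\downarrow0$.* A related failure of exact policy iteration, with compact action sets and nonunique maximizers, was found by R. DEKKER [5].

Take the states $0,1,2$ modulo $3$, with $p=0.9$, $(c_0,c_1,c_2)=(0.4,0.5,0.9)$ and stopping threshold $\alpha=1$. State $i$ has two actions:

- *forward* has return $p$ and moves to $i+1$ with probability $p$;
- *back* has return $-c_i$ and moves to $i-1$ with probability $c_i$.

Otherwise the state does not change. Every closed set contains at least two states and all diagonal elements are positive, so the process is ergodic.

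Let $f^j$ go back in $j$ and forward elsewhere. Its gain is $0$, whereas $g^*=0.9$. Put
$$x=[v]_{j-1}-[v]_j-1,\qquad z=[v]_{j+1}-[v]_{j-1}-1,\qquad y=c_jz+px .$$
An undamped sweep with $f^j$ multiplies $x$ by $0.1-c_j\in[-0.8,-0.3]$ and $y$ by $0.1$. The advantage of the other action tends to $2.7$ in state $j$ and to $-3c_{j+1}$ in state $j+1$. In state $j-1$ it equals
$$c_{j-1}z+px=\frac{c_{j-1}}{c_j}\,y+p\Big(1-\frac{c_{j-1}}{c_j}\Big)x .$$

If $x\ne0$ initially, this expression eventually alternates in sign, and eventually $z\ne0$. So after any sufficiently large number of sweeps of the right parity, the algorithm does not stop and passes to $f^{j-1}$. The new $x$ is the old $z$, which is nonzero.

The span of the residual is positive, since two of its components are $-px$ and $c_jx$. It decreases strictly to zero, because $P(f^j)$ has a positive column. So any large number of sweeps can be enforced by the choice of the tolerance. Choosing the tolerances successively, we obtain an infinite run with $\varepsilon_k\downarrow0$.

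The initial passes of [12] can lead into this cycle. Start with the policy that always goes back; its gain $g$ is negative. The probability estimates used there in the first two passes are $\frac13(1.36,\,1.15,\,0.49)$ and $\frac13(1.3426,\,1.0417,\,0.6157)$, against the thresholds $\frac12$ and $\frac13$. Thus the first pass examines no state, and the second examines states $0$ and $1$.

At the exact relative values, going forward in $i$ has advantage $-g(1+p/c_{i+1})>0$. For small $\varepsilon_1$ the second pass therefore produces $f^2$, with $x$ close to $g/c_2\ne0$.

**Example 2.** *If $m$ damped sweeps alternate with a switch to the maximizing actions, the policy can remain $\frac38$ below the optimum for a number of passes exponential in $m$, with $D=6$ and $R=4$.* So without the margin there is no bound that is polynomial in $m$ and independent of $N$, as in Theorem 2(i).

Let $\theta=(31/32)^{\lfloor m/5\rfloor}$, $J=\lfloor1/(120\theta)\rfloor$ and $s=1/(4J)$, where $m$ is so large that $J\ge2$. There are three *hubs*, numbered modulo $3$, three intermediate states, and *gates* $0,\dots,J$. All actions of hubs have return $0$.

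Hub $h$ can go *forward* to its intermediate state, which has return $1$ and leads to hub $h-1$. It can also go to any gate $j\equiv h \pmod 3$. Gate $j$ has two actions:

- *open* has return $2js-1$ and leads to hub $j+1$;
- *closed* has return $3(j-1)s-2$ and leads to hub $j$ or hub $j+1$, each with probability $\frac12$.

All returns lie in $[-3,1]$, and every state can be reached from every other within six steps. Always going forward has gain $\frac12$.

For $0\le k\le J$ let $u^k$ be the following policy. Hub $k$ uses gate $k$ and the other hubs go forward. Gate $j$ is closed exactly if $j\equiv k+1$ and $j>k+1$. The gain of $u^k$ is $ks/2\le\frac18$. Its relative values at the hubs $k,k+1,k+2$ are $0,F,2F$, where $F=1-ks\ge\frac34$.

For $k<J$ we compare the actions at these relative values, omitting terms common to all actions of a state.

- At a gate $j\equiv k+2$, closed minus open equals $(j-k-3)s$. At every other gate this difference is below $-1$.
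- At hub $k$, forward has value $1+2F$ and every gate has value at most $\frac12$.
- At hub $k+2$, forward has value $1+F$ and every gate has negative value.
- At hub $k+1$, forward has value $1$. An open gate $j\le k+1$ has value $1+2(j-k)s$, and a closed gate has value below $\frac12$.

Thus $u^{k+1}$ is the maximizing policy, and in each state its action leads all others by at least $s$. It remains the maximizing policy for every $v$ with $\Delta(v-v(u^k))\le s/2$.

Under $u^k$, hub $k$ is reached from every state within five transitions. So one column of $Q(u^k)^5$ has all elements at least $\frac1{32}$, and $m$ sweeps multiply $\Delta(v-v(u^k))$ by at most $\theta$. Also $\Delta v(u^k)\le7$.

Start from $u^0$ and $v=0$. By induction, $\Delta(v-v(u^k))$ is at most $15$ before the evaluation of $u^k$, and at most $15\theta\le s/2$ after it. The run therefore visits $u^0,u^1,\dots,u^J$ in this order.

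## References

[1] M. Akian and S. Gaubert, Policy iteration for perfect information stochastic mean payoff games with bounded first return times is strongly polynomial, arXiv:1310.4953 (2013).

[2] J.B. Baillon and R.E. Bruck, The rate of asymptotic regularity is $O(1/\sqrt n)$, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Marcel Dekker, New York 1996, pp. 51-81.

[3] D. Blackwell, Finite non-homogeneous chains, Ann. of Math. 46 (1945), pp. 594-599.

[4] R. Cominetti, J.A. Soto and J. Vaisman, On the rate of convergence of Krasnosel'skii-Mann iterations and their connection with sums of Bernoullis, Israel J. Math. 199 (2014), pp. 757-772.

[5] R. Dekker, Counter examples for compact action Markov decision chains with average reward criteria, Stochastic Models 3 (1987), pp. 357-368.

[6] R.A. Howard, Dynamic Programming and Markov Processes, M.I.T. Press, Cambridge 1960.

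[7] J. Lee and E.K. Ryu, Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes, arXiv:2504.09913 (2025).

[8] Y. Murthy, M. Moharrami and R. Srikant, Performance bounds for policy-based average reward reinforcement learning algorithms, arXiv:2302.01450 (2023).

[9] A.R. Odoni, On finding the maximal gain for Markov decision processes, Operations Research 17 (1969), pp. 857-860.

[10] M.L. Puterman, Markov Decision Processes, Wiley, New York 1994.

[11] P.J. Schweitzer, Iterative solution of the functional equations of undiscounted Markov renewal programming, J. Math. Anal. Appl. 34 (1971), pp. 495-501.

[12] J. van der Wal, The solution of an undiscounted completely ergodic Markov decision process by successive approximation, Memorandum COSOR 74-05, Eindhoven University of Technology, 1974.

[13] J. van der Wal, The method of value oriented successive approximations for the average reward Markov decision process, OR Spektrum 1 (1980), pp. 233-242.

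[14] M. Zurek and Y. Chen, Faster fixed-point methods for multichain MDPs, arXiv:2506.20910 (2025).
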